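\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\Mix}{\mathcal{M}}

\title{Computing Extreme VaR and CVaR by Adaptive Importance Sampling:\\ a Central Limit Theorem Uniform in the Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bardou, Frikha and Pag\`es proved that Value-at-Risk (VaR) and Conditional Value-at-Risk (CVaR) can be estimated recursively with the asymptotic variance of the best importance sampling (IS) translation. In their Central Limit Theorem the loss and the confidence level $\alpha$ are fixed. We propose a procedure whose Central Limit Theorem remains valid when both vary with the sample size. Its variance is at most that of any mixture of translations whose weights satisfy an explicit moment condition. The loss may be any Borel function whose distribution is regular at the VaR. The sample size required exceeds that of the benchmark sampler by a power of $L=\log\frac1{1-\alpha}$, up to lower-order logarithms. For Gaussian risk factors in dimension $d\ge3$ and weights with $2a$ moments, the factor is $L^{(d-2)/2}$ against one translation and $L^{\frac{d-2}{2}\frac{2a-1}{a-1}}$ against mixtures. We prove that no algorithm can lower either exponent. For convex losses, the best mixture variance for the VaR is reached from $n$ samples for $1-\alpha$ as small as $\exp(-n^{1/(3d+2)})$.
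\end{abstract}

\section{Introduction}

The VaR of a loss $\varphi(X)$ at level $\alpha$ is its $\alpha$-quantile, and the CVaR is the mean loss beyond that quantile. Both are determined by an event of probability $1-\alpha$. Crude Monte Carlo needs about $1/(1-\alpha)$ valuations of the portfolio to see this event once. IS can remove this cost, but a good change of measure depends on the event, which is unknown.

Bardou, Frikha and Pag\`es \cite{BFP} couple a Robbins-Monro (RM) procedure, based on the representation of \cite{RU}, with the unconstrained recursive IS of \cite{LP}. Their main result, Theorem~3.2, is a Central Limit Theorem (CLT) with the smallest variances obtainable by translating $X$. Egloff and Leippold \cite{EL} prove consistency of related quantile estimators. He, Jiang, Lam and Fu \cite{HJLF} obtain oracle CLTs for general parametric families when a map from thresholds to good IS parameters is available. Aolaritei, Van Parys, Lam and Jordan \cite{AVLJ} dispense with this map, for convex stochastic programs and bounded parameter sets.

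All these theorems keep $\alpha$ fixed. They do not say how long the learning of the change of measure takes, and this time may cancel the benefit of IS. The difficulty is identified in \cite{BFP}, where the confidence level is raised progressively during a first phase, but the length of that phase is not analysed.

Known results for $\alpha\to1$ are of another kind. Deo and Murthy \cite{DM} obtain logarithmically efficient variances under structural assumptions on the loss and the tails, letting first $n\to\infty$ and then $\alpha\to1$. Kohler and Krzy\.zak \cite{KK} give convergence rates for extreme quantiles of smooth losses. The analysis of splitting in \cite{GHM} assumes that one can sample $X$ conditionally on exceeding a threshold.

In this article, $\alpha$ and $\varphi$ depend arbitrarily on the sample size $n$. We compare ourselves with a benchmark sampler, chosen with full knowledge of the problem among all mixtures of translations. Mixtures matter because one translation can be useless when large losses occur in several directions \cite{SB,GW}. Suppose that Lyapunov's condition holds for the benchmark when $n\gg\nu$. We show that our procedure satisfies a CLT, with no larger variance, once $n$ exceeds $\nu$ by an explicit polylogarithmic factor (Theorem~\ref{main}). For a fixed problem this gives a CLT with variances at most those of \cite{BFP}, under weaker assumptions (Corollary~\ref{fixed}). In the Gaussian case the power of $\log\frac1{1-\alpha}$ is optimal among all algorithms (Theorem~\ref{lower}). To our knowledge, neither a uniform oracle CLT nor these thresholds were known.

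Several ingredients are classical. Defensive mixtures come from \cite{He}, discarding the centre of the distribution from \cite{Ha}, and RM procedures with an estimated optimal gain from \cite{Ve}. Mixture weights are learnt by variance minimization in \cite{DGMR}, and by online learning in \cite{BCLK}. We use exponential weights with a self-tuned rate, in the spirit of \cite{ACG}. The new points are the reduction to a shell of level sets of the density of $X$, and a clipped recursion whose learning time matches the lower bound.

\bigskip

Section 2 sets out the framework and locates the critical risk area. In Section 3 we design the procedure and prove the CLT. Section 4 contains the lower bounds and Section 5 some examples.

\medskip
\noindent{\bf Notations:} $\bullet$ $|\cdot|$ is the Euclidean norm of a vector or the Lebesgue measure of a set. $B(x,r)$ is the closed ball.

\noindent$\bullet$ The dimension $d$, the density $p$ of $X$ and a real number $a>1$ are fixed. The positive constants $c,C$ depend only on them and may change from line to line.

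\noindent$\bullet$ Everything else may depend on $n$. Limits are taken as $n\to\infty$, and inequalities are meant for $n$ large enough.

\section{VaR, CVaR at a varying confidence level and some background on IS}

\subsection{Representation of VaR and $\Psi$-CVaR}

We assume that the density of the $\R^d$-valued vector $X$ satisfies
\begin{equation}\tag{B1}
p\text{ is positive and Lipschitz, and }p(x)\le Ce^{-c|x|}.
\end{equation}
This follows from the log-concavity and growth conditions (B2)--(B3) of \cite{BFP}. Let $\varphi:\R^d\to\R$ and $\Psi:\R\to\R$ be Borel functions and $\alpha\in(0,1)$. Set
$$
\beta=1-\alpha,\quad L=\log(1/\beta),\quad \ell=\log(n+L),\quad \eta=1/\ell,\quad \rho=L+\ell,
$$
$$
G_1^\xi=\frac{\one_{\{\varphi>\xi\}}}{\beta},\qquad G_2^\xi=\big(\Psi(\varphi)-\Psi(\xi)\big)G_1^\xi,\qquad T(\xi)=\E[G_1^\xi(X)].
$$
The VaR is $\xi^*=\inf\{\xi:T(\xi)\le1\}$. We suppose that there is a scale $s=s_n>0$ such that, writing $\xi(x)=\xi^*+sx$,
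\begin{equation}\tag{A1}
T(\xi(x))=1-x+o(|x|)\quad\text{as }x\to0,\text{ uniformly in }n.
\end{equation}
For a fixed problem, (A1) says that the distribution function of $\varphi(X)$ has a derivative $f>0$ at $\xi^*$, and then $s=\beta/f$. It implies $T(\xi^*)=1$. So the $\Psi$-CVaR, when it exists, is
$$
C^*:=\E[\Psi(\varphi(X))\mid\varphi(X)>\xi^*]=\Psi(\xi^*)+\E[G_2^{\xi^*}(X)].
$$
The usual CVaR corresponds to $\Psi=Id$.

\subsection{IS by translations and by mixtures of translations}

If $Y$ has a positive density $q$, then $(Gp/q)(Y)$ is an unbiased estimator of $\E[G(X)]$. Its absolute moments are
$$
M_j(G,q)=\int|Gp|^jq^{1-j},\qquad Q(G,q):=M_2(G,q).
$$
For $j>1$, $M_j^{1/j}$ is a norm in $G$, $M_j$ is convex in $q$, and
\begin{equation}\label{mono}
q'\ge q/\Lambda\text{ on }\{G\ne0\}\quad\Longrightarrow\quad M_j(G,q')\le\Lambda^{j-1}M_j(G,q).
\end{equation}
Let $p_\theta=p(\cdot-\theta)$. For $\Psi=Id$, the limiting variances in \cite[Theorem~3.2]{BFP} read
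\begin{equation}\label{old}
\Sigma^*_{1,1}=s^2\Big(\min_\theta Q(G_1^{\xi^*},p_\theta)-1\Big),\qquad
\Sigma^*_{2,2}=\min_\theta Q(G_2^{\xi^*},p_\theta)-(C^*-\xi^*)^2.
\end{equation}
We work with the larger class $\Mix$ of densities $\int p_\theta\,\lambda(d\theta)$, where $\lambda$ is any probability on $\R^d$. They are all bounded by $\|p\|_\infty$.

The procedure has one tuning sequence $\delta\in(0,1)$, with $\delta\to0$. The default choice is $\delta=1/\ell$. Put $\xi_-=\xi(-2\delta)$, a threshold exceeded with probability $(1+o(1))\beta$. A \emph{benchmark} for the VaR consists of $q_1\in\Mix$ and numbers $\kappa_1$ and $\nu\ge1$ such that
\begin{equation}\tag{A2}
Q(G_1^{\xi_-},q_1)\le\kappa_1,\qquad M_{2a}(G_1^{\xi_-},q_1)\le\kappa_1^a\nu^{a-1}.
\end{equation}
Note that $\kappa_1\ge T(\xi_-)^2\ge1$. With the normalization $\sqrt{n\kappa_1}$, the Lyapunov ratio of $n$ samples from $q_1$ is $O((\nu/n)^{a-1})$. Thus $\nu$ is the sample size beyond which Lyapunov's theorem applies to the benchmark itself.

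For the CVaR, let $\omega=\sup_{|x|\le\delta}|\Psi(\xi(x))-\Psi(\xi^*)|$. We ask for $q_2\in\Mix$ and $\kappa_2>0$ such that
\begin{equation}\tag{A3}
\left\{\begin{array}{l}
Q(G_2^{\xi^*},q_2)\le\kappa_2,\qquad M_{2a}(G_2^{\xi^*},q_2)\le\kappa_2^a\nu^{a-1},\\[3pt]
\beta\,\E[G_2^{\xi^*}(X)^2]=O(n\kappa_2),\qquad \omega^2\kappa_1=o(\kappa_2).
\end{array}\right.
\end{equation}
For $\Psi=Id$, the last condition holds as soon as $s^2\kappa_1=O(\kappa_2)$. The procedure will use none of $s,a,q_i,\kappa_i,\nu$.

\subsection{Locating the critical risk area}

The cost of learning is governed by the volume of a shell which does not depend on $\varphi$:
$$
\Sh=\big\{x:\ \beta e^{-(d+4)\ell}\le p(x)\le\beta e^{\ell}\big\},\qquad K=1+|\Sh|.
$$
By (B1), $\Sh\subset B(0,C\rho)$, so $K\le C\rho^d$. If $X\sim\mathcal N(0,I_d)$, then $|x|^2/2$ ranges on $\Sh$ over an interval of length at most $(d+5)\ell$, whose upper end is of order $\rho$. Hence
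\begin{equation}\label{KG}
K\le1+C\ell\,(L+\ell)^{(d-2)/2}\qquad\text{in the Gaussian case.}
\end{equation}
We distinguish two cases:
\begin{itemize}
\item[(T)] $q_1=p_\theta$ is a single translation. We set $K_*=\ell^{2d}$ and $\Sh'=\Sh\cap B(\theta,\ell^2)$.
\item[(M)] $q_1$ is any element of $\Mix$. We set $K_*=K$ and $\Sh'=\Sh$.
\end{itemize}
With $c_a=\frac{2a-1}{a-1}=2+\frac1{a-1}$, our condition on the sample size is
\begin{equation}\tag{A4}
\ell K\kappa_1=o(n\delta^2)\qquad\text{and}\qquad \ell^4(\ell K_*)^{c_a}\,\nu=o(n).
\end{equation}
For the default $\delta$ and up to powers of $\ell$, it reads $n\gg K\kappa_1+\nu$ in case (T), and $n\gg K\kappa_1+K^{c_a}\nu$ in case (M). Assumptions (B1), (A1), (A2) and (A4) are in force in the next three propositions.

\begin{prop}[Reduction to the shell]\label{shell}
Let $A=\{\varphi>\xi_-\}$. For every $q\in\Mix$ and every $G$ vanishing outside $A$,
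\begin{equation}\label{trunc}
\int_{\R^d\setminus\Sh'}|G|p\le\frac Cn\sqrt{\kappa_1Q(G,q)}+\frac C{n^2}\sqrt{\beta\,\E[G(X)^2]}.
\end{equation}
Moreover,
\begin{equation}\label{small}
b:=\int_{\R^d\setminus\Sh'}G_1^{\xi_-}p=o\big(\sqrt{\kappa_1/n}\big),\qquad |\Sh|\ge\tfrac12e^{-\ell},\qquad|A\cap\Sh\setminus\Sh'|\le e^{-3\ell}.
\end{equation}
\end{prop}

\begin{proof}[\bf Proof.]
By (A4), $\kappa_1=o(n)$. We cover $A\setminus\Sh'$ by
$$
E_1=\{p<\beta e^{-(d+4)\ell}\},\qquad E_2=A\cap\{p>\beta e^\ell\},\qquad E_3=A\cap\Sh\setminus\Sh'.
$$
For $t\le1$, $\int\min(t,Ce^{-c|x|})\,dx\le Ct\log^d(e/t)$. Since $\rho\le2e^\ell$, this gives $\Pb(X\in E_1)\le C\beta n^{-4}$.

Next, $\kappa_1\ge\int_{E_2}p^2/(\beta^2q_1)\ge e^{2\ell}|E_2|/\|p\|_\infty$, so $|E_2|\le C\kappa_1/n^2$.

In case (M), $E_3$ is empty. In case (T), $q_1\le Ce^{-c\ell^2}$ on $E_3$, and the same argument gives
$$
|E_3|\le C\kappa_1e^{2(d+4)\ell-c\ell^2}\le e^{-3\ell}.
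$$
Therefore $\int_{E_2\cup E_3}q\le C\kappa_1/n^2$. The Cauchy-Schwarz inequality, under $q$ on $E_2\cup E_3$ and under $p$ on $E_1$, yields \eqref{trunc}.

Taking $G=G_1^{\xi_-}$, for which $\beta\,\E[G(X)^2]=T(\xi_-)\le2$, gives $b\le C\kappa_1/n$. Finally, $\beta e^\ell|\Sh|\ge\Pb(X\in\Sh)\ge\beta(1-b)$.
\end{proof}

\section{Design of a procedure with a short learning phase}

\subsection{Exploration of the shell}

Let $N=\lceil n/\ell\rceil$. Draw $Y_1,\dots,Y_N$ independently and uniformly in $\Sh$, and set
$$
\tilde T(\xi)=\frac{|\Sh|}N\sum_{k=1}^N(G_1^\xi p)(Y_k),\qquad
\tilde\xi(x)=\inf\{\xi:\tilde T(\xi)\le1-x\},\qquad
\hat s=\frac{\tilde\xi(\delta)-\tilde\xi(-\delta)}{2\delta}.
$$
If $\tilde\xi(-\delta)=-\infty$, the procedure stops and returns $0$. Let $y^\circ$ be a sample point with the largest loss. Our defensive density $q_0$ is the average of the uniform densities on $\Sh$ and on $B(y^\circ,2\ell^2)$.

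\begin{prop}[Rough estimates]\label{pilot}
Let $\varepsilon_0=\sqrt{K\kappa_1/N}$, so that $\varepsilon_0=o(\delta)$. Then
$$
\frac{\tilde\xi(0)-\xi^*}s=O_\Pb(\varepsilon_0),\qquad\frac{\tilde\xi(\pm\delta)-\xi^*}s=\pm\delta+o_\Pb(\delta),\qquad\frac{\hat s}s\stackrel{\Pb}\longrightarrow1.
$$
There is a deterministic $K_0=CK_*\ge1$ such that, with probability tending to one,
\begin{equation}\label{dom}
\|p\|_\infty\le K_0\,q_0\quad\text{on }\Sh'.
\end{equation}
\end{prop}

\begin{proof}[\bf Proof.]
For $\xi\ge\xi_-$, the bias of $\tilde T(\xi)$ is at most $b=o(\varepsilon_0)$ in absolute value. Its variance is at most $|\Sh|N^{-1}\int(G_1^{\xi_-}p)^2\le\|p\|_\infty\varepsilon_0^2$. By (A1), for deterministic $|x|\le2\delta$,
$$
\tilde T(\xi(x))=1-x+o(|x|)+\text{a term of $L^2$ norm at most }C\varepsilon_0.
$$
Now $\tilde\xi(x)\le\xi$ if and only if $\tilde T(\xi)\le1-x$. Apply Chebyshev's inequality at $x=\pm D\varepsilon_0$ with $D$ large, and at $x=\pm\delta\pm\varepsilon\delta$ with $\varepsilon$ small. This proves the first three claims.

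In case (M), \eqref{dom} follows from $q_0\ge1/(2|\Sh|)$ on $\Sh$. Consider case (T). With probability tending to one, $\tilde T(\xi^*)>0$, so that $y^\circ\in A\cap\Sh$. By \eqref{small}, some $Y_k$ falls in $A\cap\Sh\setminus\Sh'$ with probability at most $2Ne^{-2\ell}\to0$. So $y^\circ\in B(\theta,\ell^2)$ with probability tending to one. Then $\Sh'\subset B(y^\circ,2\ell^2)$, where $q_0\ge c\ell^{-2d}$.
\end{proof}

\subsection{A recursive IS device for mixtures}

Consider the grid $\Theta=\rho^{-d-2}\mathbb Z^d\cap[-\rho^3,\rho^3]^d$. Let $f_1,\dots,f_J$ be the densities $p_\theta$, $\theta\in\Theta$, together with $q_0$. Then $1\le\log J\le C\ell$.

Given a function $G$, start from $S_0=0$ and $D_{0,j}=0$, and write $\tau_k=\eta S_k/\log J$. For $k=1,\dots,N$, let $\lambda_k$ be the probability vector proportional to $(\exp(D_{k-1,j}/\tau_{k-1}))_j$, or the uniform one if $\tau_{k-1}=0$. Draw a new point $Y_k$ with density
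$$
\pi_k=(1-\eta)\sum_j\lambda_{k,j}f_j+\eta q_0,
$$
and update
\begin{equation}\label{learn}
\left\{\begin{array}{ll}
u_k=(Gp/\pi_k)^2(Y_k),&S_k=S_{k-1}+u_k,\\[3pt]
g_{k,j}=\min\big(u_k\,f_j(Y_k)/\pi_k(Y_k),\ \eta\tau_{k-1}\big),\quad&D_{k,j}=D_{k-1,j}+g_{k,j}.
\end{array}\right.
\end{equation}
The output is the Ces\`aro mean $\hat q=N^{-1}\sum_k\pi_k$. Before clipping, $-g_{k,j}$ is an unbiased estimate of the derivative of $Q(G,\cdot)$ at $\pi_k$ in the direction $f_j$. We set $\Lambda=\ell K_0$.

\begin{prop}[Efficiency of the IS device]\label{device}
Fix $q_0$ satisfying \eqref{dom}. Let $G$ vanish outside $\Sh'$, and suppose that some $q\in\Mix$ and $\kappa>0$ satisfy
$$
Q(G,q)\le(1+o(1))\kappa,\qquad M_{2a}(G,q)=O(\kappa^a\nu^{a-1}).
$$
Then $Q(G,\hat q)\le(1+o_\Pb(1))\kappa$. Moreover, $\hat q\ge q'/\Lambda$ on $\Sh'$ for every $q'\in\Mix$.
\end{prop}

\begin{proof}[\bf Proof.]
Put $h=K_0q_0$. On $\Sh'$, the function $h$ dominates every $f_j$ and every element of $\Mix$, and $\pi_k\ge h/\Lambda$. This gives the last claim.

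\medskip\noindent$\bullet$ \textsl{Discretization.} Round $\theta$ towards zero to a point $\theta'\in\Theta$ if $\theta\in[-\rho^3,\rho^3]^d$, and take $\theta'=0$ otherwise. By (B1), $p_\theta\le p_{\theta'}+C\rho^{-d-2}$ on $\Sh$, whereas $\eta q_0\ge c\rho^{-d-1}$ there. Thus $p_\theta\le p_{\theta'}+\eta q_0$ on $\Sh$. Integrating in $\theta$, we find a positive convex combination $\bar q=\sum_jw_jf_j$ with $q\le(1+\eta)\bar q$ on $\Sh$. By \eqref{mono}, $\bar q$ satisfies the same two hypotheses as $q$.

\medskip\noindent$\bullet$ \textsl{Upper bound on the gains.} Let $F_k(\tau)=\tau\log\big(J^{-1}\sum_je^{D_{k,j}/\tau}\big)$, which is nonincreasing in $\tau>0$ by Jensen's inequality. If $\tau_{k-1}=0$, all the $D_{k,j}$ vanish and we set $F_k\equiv0$. Otherwise, since $e^x\le1+(1+\eta)x$ on $[0,\eta]$,
$$
F_k(\tau_k)-F_{k-1}(\tau_{k-1})\le\tau_{k-1}\log\sum_j\lambda_{k,j}e^{g_{k,j}/\tau_{k-1}}
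\le(1+\eta)\sum_j\lambda_{k,j}g_{k,j}\le\frac{1+\eta}{1-\eta}\,u_k.
$$
As $F_N(\tau_N)\ge D_{N,j}-\tau_N\log J=D_{N,j}-\eta S_N$, we obtain
\begin{equation}\label{regret}
\sum_jw_jD_{N,j}\le(1+4\eta)S_N.
\end{equation}

\noindent$\bullet$ \textsl{Lower bound on the gains.} Only the indices with $G(Y_k)\neq0$ contribute. Evaluate all functions at $Y_k$ and put $y_k=\bar q/\pi_k\le\Lambda$ and $W_k=|G|p/\bar q$. Then
\begin{equation}\label{ubound}
u_k=W_k^2y_k^2=W_k^2(\bar q/h)^2(h/\pi_k)^2\le\Lambda^2W_k^2\,\bar q/h.
\end{equation}
Since $f_j\le h$, we have $g_{k,j}\ge(f_j/h)\min(u_kh/\pi_k,\eta\tau_{k-1})$. Hence
$$
\sum_jw_jg_{k,j}\ge\min\big(u_ky_k,\ \eta\tau_{k-1}\bar q/h\big).
$$
Let $B>0$. If $W_k\le B$ and $\eta\tau_{k-1}\ge2\Lambda^2B^2$, then \eqref{ubound} and $y+1/y\ge2$ give
$$
\sum_jw_jg_{k,j}\ge\min(u_ky_k,2u_k)\ge2u_k-u_k/y_k.
$$
The other indices with $W_k\le B$ satisfy $S_{k-1}<2\Lambda^2B^2\ell^2\log J$ and $u_k\le\Lambda^2B^2$. Looking at the last of them, we see that their $u_k$ add up to at most $\Delta:=3\Lambda^2B^2\ell^2\log J$. Set
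$$
S'=\sum_ku_k\one_{\{W_k\le B\}},\qquad S''=S_N-S',\qquad I=\sum_k\frac{u_k}{y_k}\one_{\{W_k\le B\}}.
$$
The gains are nonnegative, so $\sum_jw_jD_{N,j}\ge2(S'-\Delta)-I$. With \eqref{regret}, we get on every path
\begin{equation}\label{path}
(1-4\eta)S'\le I+2\Delta+(1+4\eta)S''.
\end{equation}

\noindent$\bullet$ \textsl{Conclusion.} Choose $B^2=\kappa\nu(t\Lambda)^{1/(a-1)}$, where $t\to\infty$ so slowly that, by (A4),
$$
\Delta=O\big(\ell^3\Lambda^{c_a}t^{1/(a-1)}\nu\kappa\big)=o(N\kappa).
$$
Given the past, each term of $I$ has mean at most $Q(G,\bar q)\le(1+o(1))\kappa$. Each term of $S''$ has conditional mean
$$
\int_{\{|G|p>B\bar q\}}\frac{G^2p^2}{\pi_k}\le\Lambda B^{2-2a}M_{2a}(G,\bar q)=O(\kappa/t).
$$
So $\E[S'']=o(N\kappa)$, and \eqref{path} gives $\E[S']=O(N\kappa)$.

The terms of $S'$ and of $I$ lie in $[0,\Delta]$. Each of these sums therefore differs from the sum of its conditional means by a martingale of variance $O(\Delta N\kappa)=o(N^2\kappa^2)$. Since $u_k$ has conditional mean $Q(G,\pi_k)$, \eqref{path} yields
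$$
\sum_kQ(G,\pi_k)=S'+o_\Pb(N\kappa)\le(1+o_\Pb(1))N\kappa.
$$
The convexity of $Q(G,\cdot)$ completes the proof.
\end{proof}

\subsection{The final procedure and its convergence rate}

Each phase uses fresh random numbers.

\medskip
\noindent$\rhd$ \textbf{Phase I.} Explore the shell as in Section 3.1.

\smallskip
\noindent$\rhd$ \textbf{Phase II.} Run \eqref{learn} with $G=\one_\Sh G_1^{\tilde\xi(-\delta)}$, and call the output $\hat q_1$.

\smallskip
\noindent$\rhd$ \textbf{Phase III.} Let $Y_1,\dots,Y_n$ be i.i.d.\ with density $\hat q_1$, and $U^\xi=\one_\Sh G_1^\xi p/\hat q_1$. With $m_k=k+\lceil N/K\rceil$, run the RM procedure
$$
\xi_k=\xi_{k-1}-\frac{\hat s}{m_k}\big(1-U^{\xi_{k-1}}(Y_k)\big),\qquad\xi_0=\tilde\xi(0).
$$

\noindent$\rhd$ \textbf{Phase IV.} Run \eqref{learn} with $G=\one_\Sh G_2^{\xi_n}$, and call the output $\hat q_2$.

\smallskip
\noindent$\rhd$ \textbf{Phase V.} Let $Y_1',\dots,Y_n'$ be i.i.d.\ with density $\hat q_2$, and set
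$$
C_n=\Psi(\xi_n)+\frac1n\sum_{k=1}^n\big(\one_\Sh G_2^{\xi_n}p/\hat q_2\big)(Y_k').
$$

The estimator is $(\xi_n,C_n)$. It uses $2n+3N=(2+o(1))n$ evaluations of $\varphi$. By comparison, $n$ iterations of the fully adaptive recursion of \cite{BFP} use $4n$. Let $\mathcal G_1$ and $\mathcal G_2$ be generated by the random numbers used before Phase~III and before Phase~V respectively.

\begin{thm}[CLT uniform in the confidence level and in the loss]\label{main}
Assume (B1), (A1), (A2) and (A4), in case (T) or (M). Set
$$
Z_1=\sqrt{\frac n{\kappa_1}}\;\frac{\xi_n-\xi^*}s,\qquad Z_2=\sqrt{\frac n{\kappa_2}}\;(C_n-C^*).
$$
For $i=1$, and also for $i=2$ if (A3) holds, there is a $\mathcal G_i$-measurable $V_i\ge0$ such that
\begin{equation}\label{clt}
\forall u\in\R,\qquad\E\big[e^{\mathrm iuZ_i}\,\big|\,\mathcal G_i\big]-\exp\Big(-\frac{u^2V_i}{2\kappa_i}\Big)\stackrel{\Pb}\longrightarrow0.
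\end{equation}
These variances are at most those of the benchmark:
$$
V_1\le\kappa_1-1+o_\Pb(\kappa_1),\qquad V_2\le\kappa_2-\big(C^*-\Psi(\xi^*)\big)^2+o_\Pb(\kappa_2).
$$
\end{thm}

\begin{proof}[\bf Proof.]
We analyse the run in which $\one_\Sh$ is replaced by $\one_{\Sh'}$ in Phases II--V, with the same random numbers. We shall see that, with probability tending to one, all its thresholds are at least $\xi_-$. On that event it coincides with the true run unless a point falls in $A\cap\Sh\setminus\Sh'$. At most $5n$ points are drawn, from densities bounded by $Ce^\ell$. By \eqref{small}, this exception has probability $O(e^{-\ell})$. So it suffices to treat the modified run.

We use the Lindeberg-Lyapunov theorem in the following form, which needs no lower bound on the variance. Let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ and centred, with variance $V=O(\kappa)$ and $\E|\zeta_1|^{2a}=o(n^{a-1}\kappa^a)$. Then the characteristic function of $\sum_k\zeta_k/\sqrt{n\kappa}$ is $e^{-u^2V/(2\kappa)}+o(1)$. We also note that (A4) implies
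\begin{equation}\label{lyap}
\Lambda^{2a-1}\nu^{a-1}=(\Lambda^{c_a}\nu)^{a-1}=o(n^{a-1}).
\end{equation}

\noindent$\bullet$ \textsl{Stability of the RM procedure.} Write $\kappa=\kappa_1$, $x_k=(\xi_k-\xi^*)/s$ and $r=\hat s/s$. By Propositions \ref{pilot} and \ref{device}, there is a $\mathcal G_1$-event, of probability arbitrarily close to one, on which \eqref{dom} holds and
$$
x_0=O(\varepsilon_0),\qquad r=1+o(1),\qquad\xi_-\le\tilde\xi(-\delta)\le\xi(-\delta/2),
$$
\begin{equation}\label{Qhat}
Q(\one_{\Sh'}G_1^\xi,\hat q_1)\le(1+o(1))\kappa\quad\text{for all }\xi\ge\xi(-\delta/2).
\end{equation}
Here the $O$ and $o$ terms are deterministic, and \eqref{Qhat} uses that $G_1^\xi$ decreases with $\xi$. We work on this event, conditionally on $\mathcal G_1$.

Let $\sigma=\inf\{k:|x_k|>\delta/2\}$. Let $\zeta_k$ be $U^{\xi_{k-1}}(Y_k)$ minus its conditional mean. For $k\le\sigma$, this mean lies within $b$ of $T(\xi_{k-1})$. By (A1), the recursion becomes
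\begin{equation}\label{rec}
m_kx_k=m_{k-1}x_{k-1}+R_k+r\zeta_k,\qquad|R_k|\le\vartheta|x_{k-1}|+2b,
\end{equation}
with a deterministic $\vartheta\to0$. The conditional variance of $r\zeta_k$ is at most $4\kappa$.

Let $\Gamma=\max_{k\le n}\sqrt{m_k}\,\|x_k\one_{\{\sigma>k\}}\|_2$, which is finite. Summing \eqref{rec} up to $k\wedge\sigma$ and using $\sum_{j<k}m_j^{-1/2}\le2\sqrt{m_k}$, we get
$$
\Gamma\le\sqrt{m_0}\,|x_0|+2\vartheta\Gamma+2b\sqrt n+2\sqrt\kappa.
$$
By (A4), $N/K\to\infty$, so $m_0\varepsilon_0^2\sim\kappa$. With \eqref{small}, this gives $\Gamma=O(\sqrt\kappa)$. Next,
$$
x_{n\wedge\sigma}=x_0+\sum_{k\le n\wedge\sigma}\frac{R_k-x_{k-1}+r\zeta_k}{m_k}.
$$
We have $\sum_km_k^{-2}\le1/m_0$, $\sum_{k\le n}m_k^{-1}\le\sqrt{n/m_0}$ and $\sum_km_k^{-1}m_{k-1}^{-1/2}\le Cm_0^{-1/2}$. Hence
$$
\|x_{n\wedge\sigma}\|_2=O\big(\sqrt{\kappa/m_0}\big)=O(\varepsilon_0)=o(\delta),
$$
and $\Pb(\sigma\le n)\to0$ by Chebyshev's inequality.

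\medskip\noindent$\bullet$ \textsl{CLT for the VaR.} By \eqref{mono}, (A2) and \eqref{lyap},
\begin{equation}\label{U2a}
\E\big[U^{\xi_-}(Y_1)^{2a}\big]=o(n^{a-1}\kappa^a).
\end{equation}
For $|x|\le\delta/2$, the variable $|U^{\xi(x)}-U^{\xi^*}|(Y_1)$ is at most $U^{\xi_-}(Y_1)$ and has mean at most $2|x|$. Split its second moment at the level $\varepsilon\sqrt{n\kappa}$ and let $\varepsilon\to0$ slowly. By \eqref{U2a},
$$
\E\big[(U^{\xi(x)}-U^{\xi^*})^2(Y_1)\big]\le o(1)\big(\kappa+|x|\sqrt{n\kappa}\big),\qquad\text{uniformly in }|x|\le\delta/2.
$$
Let $\zeta_k^*$ be $U^{\xi^*}(Y_k)$ minus its mean. Since $\Gamma=O(\sqrt\kappa)$ and $m_n\sim n$, the martingale $\sum_{k\le n\wedge\sigma}(\zeta_k-\zeta_k^*)$ has variance $o(n\kappa)$. Likewise, $m_0x_0$ and $\sum_{k\le n\wedge\sigma}R_k$ are $o(\sqrt{n\kappa})$ in $L^2$. Summing \eqref{rec} now gives
$$
Z_1=\frac1{\sqrt{n\kappa}}\sum_{k=1}^n\zeta_k^*+o_\Pb(1).
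$$
Let $V_1$ be the conditional variance of $\zeta_1^*$. It equals $Q(\one_{\Sh'}G_1^{\xi^*},\hat q_1)-1+O(b)$, so \eqref{Qhat} gives the stated bound. By \eqref{U2a}, the Lindeberg-Lyapunov theorem applies and proves \eqref{clt} for $i=1$.

\medskip\noindent$\bullet$ \textsl{CLT for the CVaR.} We know that $x_n=O_\Pb(\sqrt{\kappa_1/n})$, and we may assume $|x_n|\le\delta/2$. Then
\begin{equation}\label{G2}
|G_2^{\xi_n}-G_2^{\xi^*}|\le2\omega\,G_1^{\xi_-}.
\end{equation}
By (A3), we can choose a positive $\varepsilon\to0$ with $\omega\sqrt{\kappa_1}\le\varepsilon\sqrt{\kappa_2}$. Take $q=(1-\varepsilon)q_2+\varepsilon q_1$. The triangle inequality and \eqref{mono} give, for $j=2$ and $j=2a$,
$$
M_j(G_2^{\xi_n},q)^{1/j}\le(1-\varepsilon)^{-1}M_j(G_2^{\xi^*},q_2)^{1/j}+2\omega\,\varepsilon^{-1+1/j}M_j(G_1^{\xi_-},q_1)^{1/j}.
$$
Thus $Q(G_2^{\xi_n},q)\le(1+o(1))\kappa_2$ and $M_{2a}(G_2^{\xi_n},q)=O(\kappa_2^a\nu^{a-1})$. Apply Proposition~\ref{device} conditionally on Phases I--III. With \eqref{mono} and \eqref{lyap}, it yields
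\begin{equation}\label{Q2}
Q(\one_{\Sh'}G_2^{\xi_n},\hat q_2)\le(1+o_\Pb(1))\kappa_2,\qquad M_{2a}(\one_{\Sh'}G_2^{\xi_n},\hat q_2)=o(n^{a-1}\kappa_2^a).
\end{equation}

It remains to bound the bias. Since $T(\xi^*)=1$,
$$
\Psi(\xi_n)+\int G_2^{\xi_n}p-C^*=\int\big(\Psi(\varphi)-\Psi(\xi_n)\big)\big(G_1^{\xi_n}-G_1^{\xi^*}\big)p.
$$
This is at most $2\omega|T(\xi_n)-1|=o_\Pb(\sqrt{\kappa_2/n})$ in absolute value. By (A3) and \eqref{G2}, $\beta\int(G_2^{\xi_n})^2p=O(n\kappa_2)$. So, by \eqref{trunc}, the truncation to $\Sh'$ adds only $o(\sqrt{\kappa_2/n})$. Hence
$$
\E[C_n\mid\mathcal G_2]=C^*+o_\Pb\big(\sqrt{\kappa_2/n}\big).
$$
Let $V_2$ be the conditional variance of one summand in Phase V. The conditional mean of this summand is $C^*-\Psi(\xi^*)+o_\Pb(\sqrt{\kappa_2})$, and $|C^*-\Psi(\xi^*)|\le\sqrt{\kappa_2}$. The bound on $V_2$ and \eqref{clt} now follow from \eqref{Q2}.
\end{proof}

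\noindent\textbf{Remarks:} $\bullet$ The benchmark (A2) is evaluated at $\xi_-$ rather than $\xi^*$. By H\"older's inequality,
$$
0\le Q(G_1^{\xi_-},q_1)-Q(G_1^{\xi^*},q_1)\le C\kappa_1\big(\delta^2\nu/\kappa_1\big)^{\frac{a-1}{2a-1}}.
$$
The difference is thus negligible whenever $\delta^2\nu=o(\kappa_1)$, in particular when $\nu=O(\kappa_1)$.

\noindent$\bullet$ For Gaussian $X$ with $d\le2$, \eqref{KG} gives $K=O(\ell)$. Not knowing the benchmark then costs only powers of $\ell=\log(n+L)$.

\medskip
We now return to the setting of \cite{BFP}.

\begin{cor}[Fixed confidence level]\label{fixed}
Let $\alpha,\varphi,\Psi$ be fixed. Assume (B1) and (A1), that $\Psi$ is continuous at $\xi^*$, and that $\Psi(\varphi(X))\in L^{2a}$. Set $\kappa_i^\circ=\inf_{q\in\Mix}Q(G_i^{\xi^*},q)$. Then
$$
\sqrt n\begin{pmatrix}\xi_n-\xi^*\\C_n-C^*\end{pmatrix}\stackrel{\mathcal L}\longrightarrow
\mathcal N\left(0,\begin{pmatrix}s^2(\kappa_1^\circ-1)&0\\0&\kappa_2^\circ-(C^*-\Psi(\xi^*))^2\end{pmatrix}\right).
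$$
For $\Psi=Id$, both variances are at most those in \eqref{old}.
\end{cor}

\begin{proof}[\bf Proof.]
Fix $q\in\Mix$ and $\varepsilon\in(0,1)$. Use case (M) with $q_1=q_2=(1-\varepsilon)q+\varepsilon p$ and $\kappa_i=Q(G_i^{\xi^*},q_i)+\varepsilon$. Since $p/q_i\le1/\varepsilon$, (A2) and (A3) hold with a constant $\nu$. Since $K=O(\log^dn)$, (A4) holds too. The variables $V_i$ do not depend on the benchmark. Optimizing over $q$ and $\varepsilon$ gives
$$
V_i\le\kappa_i^\circ-\E[G_i^{\xi^*}(X)]^2+o_\Pb(1).
$$

For the reverse inequality, note that $\one_\Sh\to1$ pointwise and $\|q_0\|_\infty\to0$. Take any deterministic sequence of possible outputs $\hat q$ of \eqref{learn}, and any thresholds $\xi'_n\to\xi^*$. We have $\hat q\le\int p_\theta\,\lambda_n(d\theta)+o(1)$ for some probabilities $\lambda_n$. Every subsequence of $(\lambda_n)$ has a further subsequence converging vaguely to a subprobability. As $p$ is continuous and vanishes at infinity, $\limsup\hat q$ along it is bounded pointwise by an element of $\Mix$. Also $G_i^{\xi_n'}\to G_i^{\xi^*}$ almost everywhere. Fatou's lemma gives $\liminf Q(\one_\Sh G_i^{\xi_n'},\hat q)\ge\kappa_i^\circ$.

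So each $V_i$ converges in probability to $\kappa_i^\circ-\E[G_i^{\xi^*}(X)]^2$. Since $Z_1$ is $\mathcal G_2$-measurable, \eqref{clt} gives the joint limit.
\end{proof}

\section{Optimality of the sample size}

In this section $X\sim\mathcal N(0,I_d)$, $d\ge3$ and $L\to\infty$. Let $C_0$ be a large constant depending on $d$ and $a$. Let $\mathcal C_1$ be the class of Borel losses such that $T(\xi^*+x)=1-x$ for $|x|\le1/2$, and such that some translation $q$ satisfies
\begin{equation}\label{class}
M_j(G_1^{\xi^*-1/2},q)\le C_0L^{(j-1)/2},\qquad j=2,\ 2a.
\end{equation}
These are the orders of magnitude for a linear loss (Example~1 below). Define $\mathcal C_2$ in the same way, with $q$ the average of two translations. Set
$$
\gamma_1=\frac12+\frac{d-2}2,\qquad\gamma_2=\frac12+c_a\,\frac{d-2}2.
$$
On both classes we may take $s=1$, $\kappa_1=C_0\sqrt L$ and $\nu=\sqrt L$. Fix $\varepsilon>0$. By Theorem~\ref{main} and \eqref{KG}, the error $\xi_n-\xi^*$ has the benchmark order $O_\Pb(L^{1/4}/\sqrt n)$, uniformly on $\mathcal C_i$, when $n\ge L^{\gamma_i+\varepsilon}$. Neither exponent can be lowered.

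\begin{thm}[Lower bounds]\label{lower}
There is $c_0>0$ with the following property. Let $\hat\xi$ be the output of any randomized algorithm that evaluates $\varphi$ at no more than $n$ adaptively chosen points.

\noindent(i) If $n\le c_0L^{\gamma_1}$, then, for $L$ large,
$$
\sup_{\varphi\in\mathcal C_1}\Pb\big(|\hat\xi-\xi^*|\ge1/2\big)\ge3/8.
$$
(ii) If $n\ge c_0L^{\gamma_1}$ and $n=o(L^{\gamma_2})$, there is a sequence $t\to\infty$ such that, for $L$ large,
$$
\sup_{\varphi\in\mathcal C_2}\Pb\big(|\hat\xi-\xi^*|\ge tL^{1/4}/\sqrt n\big)\ge3/8.
$$
\end{thm}

\begin{proof}[\bf Proof.]
We hide a set among many candidates, a standard device in numerical integration \cite{No}. For $R\in[\sqrt L,2\sqrt L]$ and $|\theta|=R$, define the cell
$$
\mathsf C(\theta)=\{x\in B(\theta,1):\ R\le|x|\le R+1/R\}.
$$
Its volume is of order $1/R$. On it, $p$ varies by a bounded factor and $p_\theta\ge c$. Its probability is continuous in $R$ and of order $e^{-R^2/2}/R$, so it takes every value in $[e^{-3L/2},e^{-2L/3}]$. For each $R$, the half-sphere $\{|\theta|=R,\ \theta_1\ge0\}$ carries the centres of $J_0=\lceil4c_0L^{\gamma_1}\rceil$ disjoint cells, if $c_0$ is small enough.

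Split a cell into $k$ pieces, each of probability $z\beta$. A piece $E$ has volume of order $1/(kR)$, and $p/\beta$ is of order $zkR$ on it. Hence
\begin{equation}\label{piece}
M_j(\one_E/\beta,p_\theta)\le Cz^j\big(k\sqrt L\big)^{j-1},\qquad j=2,\ 2a.
\end{equation}

(i) Choose $R$ so that cells have probability $2\beta$. For a cell $\mathsf C$, let $\varphi_{\mathsf C}$ vanish outside $\mathsf C$ and be uniformly distributed on $(0,2)$ given $X\in\mathsf C$. By \eqref{piece} with $k=1$ and $z=2$, both $\varphi_{\mathsf C}$ and $\varphi_{\mathsf C}+\one_{\mathsf C}$ belong to $\mathcal C_1$. Their VaRs are $1$ and $2$.

Run the algorithm on the zero function. Among the $J_0\ge4n$ disjoint cells, some $\mathsf C$ is visited with probability at most $1/4$. When it is not visited, the runs on $\varphi_{\mathsf C}$ and $\varphi_{\mathsf C}+\one_{\mathsf C}$ with the same random numbers return the same value. The two error probabilities therefore add up to at least $3/4$.

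\smallskip
(ii) Let $\varphi_0=\varphi_{\mathsf C}$, where $\mathsf C$ is the cell of probability $2\beta$ centred at $(-R,0,\dots,0)$. Put $H=L^{(d-2)/2}$, which tends to infinity. Choose $t\to\infty$ so slowly that
$$
t^2=o(H),\qquad t^{2a}(n/L^{\gamma_2})^{a-1}\to0.
$$
Set $z=2tL^{1/4}/\sqrt n$ and $k=\lceil4n/J_0\rceil$. Then $z\to0$ and $k\sqrt L\le Cn/H$.

Since $kz$ lies between two powers of $L$, there is a radius in $[\sqrt L,2\sqrt L]$ at which cells have probability $kz\beta$. Split each of the $J_0$ cells at this radius into $k$ pieces. We obtain at least $4n$ disjoint sets $E$ of probability $z\beta$, all disjoint from $\mathsf C$. The loss $\varphi_E=\varphi_0+2\cdot\one_E$ has $T(\xi)=2+z-\xi$ on $[0,2)$, so its VaR is $1+z$.

The right-hand side of \eqref{piece} is at most
$$
C\sqrt L\,\frac{t^2}H\quad\text{for }j=2,\qquad CL^{(2a-1)/2}\,t^{2a}\Big(\frac n{L^{\gamma_2}}\Big)^{a-1}\quad\text{for }j=2a.
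$$
By \eqref{mono}, the average of the translations attached to $\mathsf C$ and to $E$ satisfies \eqref{class}. So $\varphi_0$ and all the $\varphi_E$ belong to $\mathcal C_2$.

In the run on $\varphi_0$, some $E$ is visited with probability at most $1/4$. As in (i), the error is at least $z/2$ with probability at least $3/8$ for one of $\varphi_0$ and $\varphi_E$.
\end{proof}

\section{Examples}

We stay in the Gaussian framework, with any $d\ge1$ and $\Psi=Id$. We write $e_1=(1,0,\dots,0)$.

\begin{example}[Linear loss]
Let $\varphi(x)=x_1$ and $\alpha\to1$. Then $\xi^*=R\sim\sqrt{2L}$, and (A1) holds with $s\sim1/R$. For $q=p_{Re_1}$,
$$
\frac{p(x)}{\beta q(x)}\le CRe^{-R(x_1-R)}.
$$
So $G_1^{\xi_-}p/q\le CR$ and $G_2^{\xi^*}p/q\le C$, while $\E[G_2^{\xi^*}(X)]\le C/R$. Hence (A2) and (A3) hold with $\kappa_1$ and $\nu$ of order $\sqrt L$, and $\kappa_2$ of order $1/\sqrt L$. Theorem~\ref{main} applies as soon as $n\ge L^{\max(1,d-1)/2+\varepsilon}$.

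Compare with the recursion of \cite[Theorem~3.2]{BFP}, started from zero with a fixed first step $\gamma$. With probability $1/2$, its first VaR iterate is $\gamma(1/\beta-1)$. Each later step lowers it by at most $\gamma$. For $2\le n=o(1/\beta)$, the averaged iterate is then at least of order $1/\beta$, whereas $\xi^*\sim\sqrt{2L}$. The CLT of \cite{BFP} therefore does not extend to this range for that recursion.
\end{example}

\begin{example}[Two-sided loss]
Let $\varphi(x)=|x_1|$, a stylized short straddle, and $R=\xi^*$. The functions $\theta\mapsto Q(G_i^{\xi^*},p_\theta)$ are convex and even. The best translation is thus $\theta=0$, and $\Sigma^*_{1,1}=s^2(1/\beta-1)$ is the crude Monte Carlo variance. The mixture $\frac12(p_{Re_1}+p_{-Re_1})$ satisfies the bounds of Example~1, with $|x_1|$ in place of $x_1$. Our variance is therefore $O(s^2\sqrt L)$, and it is reached after a number of samples polynomial in $L$.
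\end{example}

\begin{example}[Convex losses]
For convex losses, no moment condition on the benchmark has to be checked.
\end{example}

\begin{cor}
Suppose that $\varphi$ has convex sublevel sets, that (A1) holds, that $\alpha\ge3/4$ and that $n\ge L^{3d+2}$. Take $\delta=n^{-1/4}$. Then the VaR part of Theorem~\ref{main} holds with
$$
\kappa_1=(1+o(1))\inf_{q\in\Mix}Q(G_1^{\xi^*},q).
$$
\end{cor}

\begin{proof}[\bf Proof.]
Define $R\ge0$ by $\Pb(X_1>R)=2\beta$. Then $R^2\le2L$ and $e^{-R^2/2}\le C\beta\sqrt L$. The set $A=\{\varphi>\xi_-\}$ has probability at most $2\beta$ and a convex complement. Each $x\in A$ lies on the boundary of an open half-space contained in $A$, so $|x|\ge R$.

The density $q'$ of $\mathcal N(0,(1+L)I_d)$ belongs to $\Mix$, and on $A$
$$
\frac p{q'}\le(1+L)^{d/2}\exp\Big(-\frac{R^2L}{2(1+L)}\Big)\le C\beta L^{(d+1)/2}.
$$
Let $\kappa^\circ\ge1$ be the infimum in the statement, and let $q\in\Mix$ attain it up to a factor $1+\eta$. Take $q_1=(1-\eta)q+\eta q'$ and $\kappa_1=Q(G_1^{\xi_-},q_1)$. Then $G_1^{\xi_-}p/q_1\le B:=C\ell L^{(d+1)/2}$. So $\kappa_1\le2B$, and (A2) holds with $a=2$ and $\nu=2B^3$. Moreover,
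$$
\kappa^\circ\le\kappa_1\le(1+o(1))\kappa^\circ+4\delta B,\qquad\delta B\le C\ell\,n^{1/5-1/4}\to0.
$$
By \eqref{KG}, $KB\le C\ell^{d+1}L^d\le C\ell^{d+1}n^{d/(3d+2)}$. Since $c_2=3$ and $\ell=O(\log n)$, (A4) holds in case (M).
\end{proof}

\section{Concluding remarks}

The oracle CLT for VaR and CVaR can be made uniform in the confidence level and in the loss, and extended from translations to their mixtures. The price of learning the change of measure is governed by the volume of one shell of level sets of $p$. In the Gaussian case we have determined its order in $\log\frac1{1-\alpha}$, up to powers of $\ell$.

These results are asymptotic at fixed dimension, and we have not tested the procedure numerically. Cost is counted in evaluations of the loss. The grid $\Theta$ has size polynomial in $L+\ell$, but of a degree that grows with $d$, so an implementation in high dimension would need a sparser dictionary. Theorem~\ref{lower} shows that avoiding an exponent proportional to $d$ in the number of evaluations requires some structure on the loss.

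\end{document}
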